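# Sharp Error Exponents of Projected Back-Projection under the $(\ell_1,\ell_2)$-RIP for Phase-Only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the complex $(\ell_1,\ell_2)$-restricted isometry property (RIP) guarantees about the Projected Back-Projection (PBP) of an $s$-sparse signal from phase-only measurements. For a RIP constant $\delta$, the known error bound is $O(\sqrt\delta)$, and $O(\delta)$ has been suggested. We show that the worst-case error is exactly of order $\delta^{2/3}$. We then fix the matrix and draw the signal at random. For every RIP matrix and every support, the root mean square error is at most $C\delta^{s/(s+1)}\log^{3/2}(1/\delta)$, where $C$ is an absolute constant. This is optimal up to the logarithm for every $s\ge2$. The linear rate thus fails for the worst signal, but holds up to a logarithmic factor for most signals as soon as $s\geq\log(1/\delta)$.

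## I. Introduction

Compressive sensing (CS) remains possible when much of the information in each measurement is discarded. One-bit CS keeps the signs of real measurements, and phase-only CS (PO-CS) keeps the phases of complex ones [2]. In both models, the Projected Back-Projection (PBP) estimates a sparse signal with one matrix product and one thresholding.

Foucart [3] bounded the error of PBP in one-bit CS by $2\sqrt{5\delta}$ for matrices satisfying the $(\ell_1,\ell_2)$-RIP with constant $\delta$. This bound was later applied to circulant matrices [4]. Feuillen, Davies, Vandendorpe and Jacques [1] extended it to PO-CS and proved the RIP for complex Gaussian matrices. Their simulations on random signals showed a faster decay. They suggested that $\sqrt\delta$ might be replaced by $\delta$, as in linear and dithered quantized CS [9].

Much more is now known for Gaussian matrices, including exact recovery in PO-CS by convex programming [5]–[7] and improved uniform rates for nonlinear observations [8]. These results use the distribution of the matrix. When only the RIP is assumed, $O(\sqrt\delta)$ remains, to our knowledge, the best bound for PBP.

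We ask the following question. *Given an arbitrary $(\ell_1,\ell_2)$-RIP matrix, must PBP be more accurate on a typical signal than the RIP can guarantee for all signals?* The answer requires both the worst-case and the mean square error, and our contributions are as follows.

The worst-case error is of order $\delta^{2/3}$ (Sec. III). This gain is specific to the complex field, since $\sqrt\delta$ is sharp for real matrices. After deriving two smoothing estimates from the RIP (Sec. IV), we bound the root mean square error by $C\delta^{s/(s+1)}\log^{3/2}(1/\delta)$, with $C$ independent of all dimensions (Sec. V). Finally, we show that the exponent $s/(s+1)$ is optimal (Sec. VI).

The underlying idea is that the $\ell_1$-norms of linear combinations determine a distribution. It goes back to Plotkin and Rudin [10], and an approximate version appears in [11]. Our mean square analysis is also related to the use of harmonic expansions in the approximation of zonoids [12]. Other borrowed tools are credited where they are used.

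**Notations and conventions:** The symbols $C,c>0$ denote absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $2\le s\le n/2$, $0<\delta\le1/e$ and $L:=\log(1/\delta)$. We write $\langle x,y\rangle=\sum_jx_j\bar y_j$ and $t_+=\max(t,0)$. For $S\subset[n]$, $\mathbb C^S$ is the space of vectors supported in $S$, $\mathbb S_S$ is its unit sphere, and $x_S$ is the projection of $x$ onto $\mathbb C^S$. Gradients and Jacobians are taken in real coordinates. The letter $\gamma$ denotes a standard complex Gaussian variable, so that $\mathbb E|\gamma|^2=1$ and $\mathbb E|\gamma|=\sqrt\pi/2$. Finally, $\operatorname{sign}a=a/|a|$ and $\operatorname{sign}0=0$, applied componentwise to vectors. For $a\ne0$,
$$|\operatorname{sign}(a+b)-\operatorname{sign}a|\le2|b|/|a|.\tag{1}$$

## II. Phase-only sensing model

An $s$-sparse unit vector $x_0\in\mathbb C^n$ is observed through $\Phi\in\mathbb C^{m\times n}$ as
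$$z=\operatorname{sign}(\Phi x_0+\epsilon)\odot e^{\mathrm i\xi},\tag{2}$$
where $\odot$ is the componentwise product, $\epsilon\in\mathbb C^m$ is an additive noise and $\xi\in\mathbb R^m$ is a phase noise. The case $\epsilon=0$ is the model of [1]. We call the model *noiseless* if $\epsilon=\xi=0$. The estimate is
$$\hat x=\mathsf H_s(\Phi^Hz),\tag{PBP}$$
where $\mathsf H_s$ keeps $s$ entries of largest modulus.

Our lower bounds concern the distance $\operatorname{dist}(\hat x,\mathbb Cx_0)$ to the line spanned by $x_0$. Since $\|\hat x\|_2\le2$ under the RIP, they also apply to the normalized estimate. The next lemma handles the thresholding; its first inequality is from [1], [3].

**Lemma 1.** *Let $|S|=s$, $x_0\in\mathbb S_S$ and $\hat x=\mathsf H_s(w)=w_T$ with $|T|=s$. Then*
$$\|x_0-\hat x\|_2\le2\|x_0-w_{S\cup T}\|_2,\qquad\operatorname{dist}(w_S,\mathbb Cx_0)\le\sqrt2\,\operatorname{dist}(\hat x,\mathbb Cx_0).$$

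*Proof.* The first inequality holds because $\hat x$ is a best $s$-term approximation of $w_{S\cup T}$. For the second, note that $\|w_{S\setminus T}\|_2\le\|w_{T\setminus S}\|_2$. Hence every $y\in\mathbb C^S$ satisfies
$$\|w_S-y\|_2^2\le\|(w-y)_{S\cap T}\|_2^2+2\|w_{T\setminus S}\|_2^2+2\|y_{S\setminus T}\|_2^2\le2\|\hat x-y\|_2^2.\qquad\square$$

## III. Worst-case PBP reconstruction error

**Definition.** The matrix $\Phi$ satisfies the $(\ell_1,\ell_2)$-RIP$(k,\delta)$, or RIP$(k,\delta)$ for short, if $\big|\|\Phi x\|_1-\|x\|_2\big|\le\delta\|x\|_2$ for all $k$-sparse $x\in\mathbb C^n$.

A phase is unstable only when the measurement is small, so we first estimate the weight of the small measurements. Let $x,u$ be orthonormal vectors supported in a common set of size $2s$. Set $a=\Phi x$, $b=\Phi u$ and $r_i=|a_i|/|b_i|$, with $r_i=\infty$ if $b_i=0$. Define
$$q(r):=2\sqrt{r^2+1}-r-\sqrt{r^2+2},\qquad Q(t):=\sum_{i:\,b_i\neq0}|b_i|\,q(r_i/t).$$
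The function $-q(r)$ is a second difference of $y\mapsto\sqrt{r^2+y}$. Thus $q(r)=\frac14(r^2+y)^{-3/2}$ for some $y\in(0,2)$. Since also $q\le1$, we have $q(r)\asymp(1+r)^{-3}$.

**Lemma 2.** *If $\Phi$ satisfies the RIP$(2s,\delta)$, then for $0<t\le1$,*
$$ct^2-8\delta/t\le Q(t)\le Ct^2+8\delta/t.$$

*Proof.* Let $\zeta\in\mathbb C$ have density $\frac3{2\pi}(1+|\zeta|^2)^{-5/2}$. This is the law of the ratio $\gamma'/\gamma$ of two independent Gaussian variables under the weight $|\gamma|/\mathbb E|\gamma|$. Consequently,
$$\mathbb E|\alpha+\zeta\beta|=\frac{\mathbb E|\alpha\gamma+\beta\gamma'|}{\mathbb E|\gamma|}=\sqrt{|\alpha|^2+|\beta|^2}\qquad(\alpha,\beta\in\mathbb C).$$
It follows that
$$V(t):=\sum_i\sqrt{|a_i|^2+t^2|b_i|^2}=\mathbb E\|\Phi(x+t\zeta u)\|_1.$$
By the RIP and $\mathbb E|\zeta|=1$, this differs by at most $\delta(1+t)$ from
$$\mathbb E\sqrt{1+t^2|\zeta|^2}=\mathbb E|\zeta'+t\zeta|=\mathbb E\sqrt{|\zeta'|^2+t^2},$$
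where $\zeta'$ is an independent copy of $\zeta$. Since $tQ(t)=2V(t)-V(0)-V(\sqrt2t)$, we get $|Q(t)-\mathbb Eq(|\zeta|/t)|\le8\delta/t$. Finally,
$$\mathbb Eq(|\zeta|/t)=3t^2\int_0^\infty q(r)(1+t^2r^2)^{-5/2}\,r\,dr\asymp t^2.\qquad\square$$

This yields a stronger form of [1, Lemma 1].

**Lemma 3.** *Let $\Phi$ satisfy the RIP$(2s,\delta)$, $|U|\le2s$, $x\in\mathbb S_U$ and $z=\operatorname{sign}(\Phi x+\epsilon)$. Then*
$$\|(\Phi^Hz)_U-x\|_2\le C(\delta+\|\epsilon\|_1)^{2/3}.$$

*Proof.* The left side is at most $3$, so we may assume $t:=(\delta+\|\epsilon\|_1)^{1/3}\le1$. The component along $x$ satisfies $|\langle z,\Phi x\rangle-1|\le\delta+2\|\epsilon\|_1$ by (1). It remains to prove $|\Re\langle z,b\rangle|\le Ct^2$ for $b=\Phi u$, where $u\in\mathbb S_U$ is orthogonal to $x$.

Set $\varphi_i(\theta)=|a_i+\theta b_i|$ for real $\theta$. We use the five-point formula
$$\Delta\varphi:=\frac{8(\varphi(t)-\varphi(-t))-(\varphi(2t)-\varphi(-2t))}{12t},$$
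which equals $\varphi'(0)$ for polynomials of degree at most four.

Suppose $4t\le r_i<\infty$. Then $|\varphi_i^{(5)}|\le C|b_i|r_i^{-4}$ on $[-2t,2t]$, and $\varphi_i'(0)=\Re(\operatorname{sign}(a_i)\bar b_i)$. Taylor's formula and (1) give
$$|\Re(z_i\bar b_i)-\Delta\varphi_i|\le C|b_i|(t/r_i)^4+|\epsilon_i|/t.$$
For all other indices, the left side is at most $3|b_i|$, because $\varphi_i$ is $|b_i|$-Lipschitz. Summing over $i$,
$$\Big|\Re\langle z,b\rangle-\Delta\sum_i\varphi_i\Big|\le CQ(t)+\|\epsilon\|_1/t.$$
On $[-2,2]$, the function $\sum_i\varphi_i(\theta)$ is within $3\delta$ of the even function $\sqrt{1+\theta^2}$. Hence $|\Delta\sum_i\varphi_i|\le C\delta/t$, and Lemma 2 concludes the proof. $\square$

We can now state the main result of this section.

**Theorem 4.** *If $\Phi$ satisfies the RIP$(2s,\delta)$, then every $s$-sparse unit vector $x_0$ observed through (2) satisfies*
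$$\|x_0-\hat x\|_2\le C(\delta+\|\epsilon\|_1)^{2/3}+4\|\xi\|_\infty.$$

*Proof.* As in [1], the phase noise changes $\langle z,\Phi u\rangle$ by at most $\|\xi\|_\infty\|\Phi u\|_1\le2\|\xi\|_\infty$ for every $2s$-sparse unit vector $u$. Combine this with Lemmas 1 and 3. $\square$

The exponent cannot be improved. In fact, any signal can be made a worst case by a rank-one change of any good matrix.

**Theorem 5.** *There is $c>0$ with the following property. Let $\Phi_0$ satisfy the RIP$(2s,c\delta)$ and let $x_0$ be an $s$-sparse unit vector. Then some matrix $\Phi=\Phi_0+dx_0^H$, with $d\in\mathbb C^m$, satisfies the RIP$(2s,\delta)$ and gives a noiseless estimate with*
$$\operatorname{dist}(\hat x,\mathbb Cx_0)\ge c\,\delta^{2/3}.$$

*Proof.* Take $S\supset\operatorname{supp}x_0$ of size $s$, and $u\in\mathbb S_S$ orthogonal to $x_0$. Define $a,b,r_i,Q$ from $\Phi_0,x_0,u$, and let $\delta_0$ be the RIP constant of $\Phi_0$. For $\delta_0\le t^3\le1$, set $W=\sum_{r_i\le t}|b_i|$. Lemma 2 gives $W\le CQ(t)\le Ct^2$.

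For $0<\kappa<1$, splitting the sum at $r_i=t$ gives $Q(\kappa t)\le W+C\kappa^3Q(t)$. Therefore
$$W\ge c\kappa^2t^2-C\kappa^3t^2-8\delta_0/(\kappa t).$$
Fixing $\kappa$ small, we find $W\asymp t^2$ whenever $\delta_0/t^3$ is below an absolute constant.

Set $d_i^\pm=\pm tb_i-a_i$ if $r_i\le t$, and $d_i^\pm=0$ otherwise. Then $\|d^\pm\|_1\le2tW\le Ct^3$. Choose $t\asymp\delta^{1/3}$ so that this bound is at most $\delta/2$, and then take the constant of the theorem small enough. Both matrices $\Phi_\pm=\Phi_0+d^\pm x_0^H$ then satisfy the RIP$(2s,\delta)$, and $\Phi_\pm u=b$.

The observations $z^\pm=\operatorname{sign}(\Phi_\pm x_0)$ equal $\pm\operatorname{sign}b_i$ where $r_i\le t$, and they coincide elsewhere. Thus
$$\langle\Phi_+^Hz^+,u\rangle-\langle\Phi_-^Hz^-,u\rangle=2W.$$
One of the two terms has modulus at least $W\asymp\delta^{2/3}$, and Lemma 1 applies. $\square$

By [1, Thm. 6], these examples exist with $m=O(\delta^{-2}s\log(n/(\delta s)))$ rows.

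The construction also explains the role of the field. For a large real Gaussian matrix, the law of large numbers gives $W\asymp t$ instead of $t^2$. The same modification then costs $O(t^2)$ in the RIP constant and creates an error of order $t$. The bound $O(\sqrt\delta)$ of [3] is therefore sharp in one-bit CS.

## IV. Smoothing estimates from the $(\ell_1,\ell_2)$-RIP

In this section and the next, $\Phi$ satisfies the RIP$(2s,\delta)$, the set $S$ has size $s$, and $g$ is a standard complex Gaussian vector in $\mathbb C^S$.

Let $\mu$ be the measure on $\mathbb C^n$ with a unit mass at each column $\phi_i$ of $\Phi^H$. Let $\mu_0$ be $2/\sqrt\pi$ times the standard complex Gaussian law on $\mathbb C^n$. We define
$$f(y):=\|\Phi y\|_1-\|y\|_2=\int|\langle y,\phi\rangle|\,d(\mu-\mu_0),$$
$$v(y):=\Phi^H\operatorname{sign}(\Phi y)-\frac y{\|y\|_2}=\int\operatorname{sign}(\langle y,\phi\rangle)\,\phi\,d(\mu-\mu_0),$$
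with $v(0)=0$. On $\mathbb C^S$, the map $v_S$ is almost everywhere the gradient of $f$. Lemma 3 gives
$$\|v_T(y)\|_2\le C\delta^{2/3}\qquad(y\in\mathbb C^S,\ T\subset S^c,\ |T|\le s).\tag{3}$$

Put $p(\phi):=\|\phi_S\|_2/\sqrt s$. Averaging $|\langle g,\phi\rangle|$ over $g$ shows that
$$\int p\,d\mu\le2,\qquad\int p\,d\mu_0\le2.\tag{4}$$

Let $K=C_0L$, where $C_0$ is a large absolute constant fixed in the next proof. We call a unit vector $u$ *admissible* if $u\in\mathbb C^S$, or if $u$ is $s$-sparse and $s\ge K$. Set
$$\omega_u(\phi):=\exp\big(-20K^2p(\phi)^2/|\langle u,\phi\rangle|^2\big),$$
with $\omega_u(\phi)=0$ if $\langle u,\phi\rangle=0$. We first show that the rows on which $|\langle u,\phi\rangle|$ is much larger than $p(\phi)$ contribute little.

**Lemma 6.** *For every admissible $u$, we have $\int|\langle u,\phi\rangle|\,\omega_u\,d(\mu+\mu_0)\le CL\delta$.*

*Proof.* For $b\in\mathbb C$ and $r\ge0$,
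$$\mathbb E|b+r\gamma|=r\,\mathbb E|\gamma|+\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\theta|b|^2})(1-r^2\theta)_+^{1/2}\,\theta^{-3/2}d\theta.\tag{5}$$
The case $r=0$ is classical. The general case follows from it by using $\mathbb Ee^{-t|b+r\gamma|^2}=(1+tr^2)^{-1}e^{-\theta|b|^2}$ with $\theta=t/(1+tr^2)$.

Consider the power series
$$\Theta(y):=(1-y)^4e^{-y/(1-y)}=\sum_{k\ge0}\alpha_ky^k.$$
On the unit disc, $\Re\frac y{1-y}\ge-\frac12$, so $\Theta''$ is bounded there. Parseval's identity gives $\sum k^4\alpha_k^2<\infty$. Hence $\sum(1+k)|\alpha_k|<\infty$ and $\sum\alpha_k=\Theta(1^-)=0$.

For $t>0$, we have $\frac1t-1\le\frac1{e^t-1}\le\frac1t$ and $1-e^{-t}\ge e^{-1/t}$. Therefore
$$e^{-5/t}\le\Theta(e^{-t})\le(1-e^{-t})\,e^{1-1/t}.$$
By (5),
$$h(b,r):=-\sum_k\alpha_k\,\mathbb E|\sqrt k\,b+r\gamma|=\frac1{2\sqrt\pi}\int_0^\infty\Theta(e^{-\theta|b|^2})(1-r^2\theta)_+^{1/2}\,\theta^{-3/2}d\theta.$$
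Thus $h(0,r)=0$ and, for $b\ne0$,
$$c|b|e^{-20r^2/|b|^2}\le h(b,r)\le C|b|e^{-r^2/|b|^2}.\tag{6}$$
The upper bound uses $r^2\theta\le1$ on the domain of integration. For the lower bound, restrict to $r^2\theta\le\frac12$ and substitute $\theta=(|b|y)^{-2}$, which gives $h\ge c|b|\int_{\sqrt2r/|b|}^\infty e^{-5y^2}dy$.

Since $\langle g,\phi\rangle/\sqrt s$ has the law of $p(\phi)\gamma$, the RIP yields
$$\Big|\int h(\langle u,\phi\rangle,Kp)\,d(\mu-\mu_0)\Big|=\Big|\sum_k\alpha_k\,\mathbb Ef\big(\sqrt k\,u+Kg/\sqrt s\big)\Big|\le CK\delta.$$

By (6), it remains to bound $\mathbb E\big[|\gamma|e^{-K^2p^2/|\gamma|^2}\big]$, where $\phi$ is Gaussian and $\gamma=\langle u,\phi\rangle$. If $s<K$, then $u\in\mathbb C^S$ and $|\gamma|^2\le Kp^2$, so the exponential is at most $e^{-K}$. If $s\ge K$, it is at most $e^{-K/2}$ outside the event $\{|\gamma|^2>K\}\cup\{p^2<\frac12\}$, whose probability is at most $2e^{-cK}$. By the Cauchy–Schwarz inequality, the expectation is at most $Ce^{-cK}$ in both cases. We fix $C_0\ge1$ so that $e^{-cK}\le\delta$. $\square$

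For $\tau\ge0$ and $y\in\mathbb C^S$, let $\mathsf P_\tau F(y):=\mathbb EF(y+\sqrt\tau g)$. Lemma 6 makes $\mathsf P_\tau v$ nearly bandlimited along every line, which allows an argument of Bernstein type.

**Lemma 7.** *For $y\in\mathbb C^S$ and $\tau>0$,*
$$\|\mathsf P_\tau v_S(y)\|_2\le CL\delta\big(1+\|y\|_2/\sqrt{\tau s}\big).\tag{7}$$
*If moreover $s\ge K$, $T\subset S^c$ and $|T|\le s$, the Frobenius norm of the Jacobian satisfies*
$$\|\nabla\mathsf P_\tau v_T(y)\|_F^2\le CL^2\tau^{-1}\big(\delta^2+\delta^{4/3}|T|/s\big).\tag{8}$$

*Proof.* Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$, and let $\chi_A(t)=A\chi(At)$. The density $G_\sigma$ of $\mathcal N(0,\sigma^2)$ satisfies
$$\|G_\sigma-G_\sigma*\chi_A\|_{L^1}\le Ce^{-\sigma^2A^2/4}.\tag{9}$$
To see this, rescale to $\sigma=1$. The case $A\le1$ is trivial. For $A\ge1$, apply $\|F\|_{L^1}\le C(\|\hat F\|_{L^2}+\|(\hat F)'\|_{L^2})$ to $\hat F(\theta)=e^{-\theta^2/2}(1-\hat\chi(\theta/A))$, which vanishes on $[-A,A]$.

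Take $A=13K/\sqrt{\tau s}$, an admissible $u$, and $u'\in\mathbb S_S$. For real $t$, write
$$F(t):=\langle\mathsf P_\tau v(y+tu'),u\rangle=\int\langle\phi,u\rangle F_\phi(t)\,d(\mu-\mu_0),$$
$$F_\phi(t):=\mathbb E\operatorname{sign}\big(\langle y,\phi\rangle+t\langle u',\phi\rangle+\sqrt{\tau s}\,p\,\gamma\big).$$
If $\langle u',\phi\rangle=0$, then $F_\phi$ is constant. Otherwise, split the Gaussian term into its components parallel and perpendicular to $\langle u',\phi\rangle$. This shows that $F_\phi$ is the convolution of $G_\sigma$ with a function bounded by $1$, where $\sigma^2=\tau sp^2/(2|\langle u',\phi\rangle|^2)$. In both cases, (9) gives $\|F_\phi-F_\phi*\chi_A\|_\infty\le C\omega_{u'}(\phi)$.

Comparing $|\langle u,\phi\rangle|$ with $|\langle u',\phi\rangle|$ shows that
$$|\langle u,\phi\rangle|\,\omega_{u'}\le|\langle u,\phi\rangle|\,\omega_u+|\langle u',\phi\rangle|\,\omega_{u'}.$$
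Lemma 6 therefore provides
$$\|F-F*\chi_A\|_\infty\le CL\delta.\tag{10}$$

To prove (7), take $u=u'$. Then $\Re F$ is the derivative of $t\mapsto\mathsf P_\tau f(y+tu)$, whose modulus is at most $\delta(\|y\|_2+\sqrt{\tau s}+|t|)$. Integrating by parts,
$$|(\Re F*\chi_A)(0)|\le C\delta\big(1+A\|y\|_2+A\sqrt{\tau s}\big).$$
Adding (10) and maximizing over $u$ gives (7).

To prove (8), take $u\in\mathbb S_T$. By (3), $\|F\|_\infty\le C\delta^{2/3}$, so $F*\chi_A$ is $CA\delta^{2/3}$-Lipschitz. We apply this and (10) with $\tau/2$ in place of $\tau$. The map $R:=\mathsf P_{\tau/2}v_T$ then satisfies, on $\mathbb C^S$,
$$\|R(y')-R(y'')\|_2\le CL\big(\delta+\delta^{2/3}\|y'-y''\|_2/\sqrt{\tau s}\big).\tag{11}$$

Let $J=\nabla\mathsf P_\tau v_T(y)$, and let $\Pi$ be the orthogonal projection onto its row space, of real dimension at most $2|T|$. The vector $Z=\sqrt{\tau/2}\,g$ has real covariance $\frac\tau4I$, and $\Pi Z$ is independent of $Z-\Pi Z$. Gaussian integration by parts gives
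$$J=J\Pi=\tfrac4\tau\,\mathbb E\big[\big(R(y+Z)-R(y+Z-\Pi Z)\big)(\Pi Z)^\top\big].$$
By Bessel's inequality, $\|J\|_F^2\le\frac4\tau\mathbb E\|R(y+Z)-R(y+Z-\Pi Z)\|_2^2$. We conclude with (11) and $\mathbb E\|\Pi Z\|_2^2\le\tau|T|/2$. $\square$

## V. Mean square PBP reconstruction error

We first bound the error on the support. Estimate (7) controls its low frequencies. The high frequencies are controlled by the monotonicity of the sums that appear in Welch's bounds [13].

**Lemma 8.** *We have $\mathbb E\|v_S(g)\|_2^2\le CL^3\delta^{2s/(s+1)}$.*

*Proof.* Let $\nu$ and $\nu_0$ be the images of $\|\phi_S\|_2\,d\mu$ and $\|\phi_S\|_2\,d\mu_0$ under $\phi\mapsto\phi_S/\|\phi_S\|_2$. By (4), their masses are at most $2\sqrt s$, and $\nu_0$ is uniform on $\mathbb S_S$. For $k\ge1$, set
$$D_k:=\iint|\langle a,a'\rangle|^{2k}\,d(\nu-\nu_0)(a)\,d(\nu-\nu_0)(a')=\Big\|\int(aa^H)^{\otimes k}\,d(\nu-\nu_0)\Big\|_F^2\ge0.$$
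The mean of $|\langle a,a'\rangle|^{2k}$ over a uniform $a$ is $\kappa_k:=\binom{k+s-1}k^{-1}$. Hence $D_k$ is within $Cs\kappa_k$ of $\iint|\langle a,a'\rangle|^{2k}d\nu\,d\nu$. This last quantity is nonincreasing in $k$ because $\nu$ is positive. Consequently,
$$D_k\le D_j+Cs\kappa_j\qquad(k\ge j).\tag{12}$$

We use the following identity [14]. If $\gamma,\gamma'$ are standard and jointly circular Gaussian, with $\mathbb E\gamma\bar\gamma'=\lambda$, then
$$\mathbb E\big[\operatorname{sign}\gamma\,\overline{\operatorname{sign}\gamma'}\big]=\tfrac\pi4\lambda\,{}_2F_1\big(\tfrac12,\tfrac12;2;|\lambda|^2\big)=\sum_{k\ge1}\beta_k\lambda|\lambda|^{2k-2}.$$
By Stirling's formula, $\beta_k\asymp k^{-2}$. Taking $\lambda=(1-\tau)\langle a',a\rangle$, multiplying by $\langle a,a'\rangle$ and integrating, we obtain
$$\mathbb E\|\mathsf P_\tau v_S(\sqrt{1-\tau}\,g)\|_2^2=\sum_{k\ge1}\beta_k(1-\tau)^{2k-1}D_k\qquad(0\le\tau<1).\tag{13}$$

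Let $l\ge1$ be an integer and $\tau=1/(2l)$. Since $(1-\tau)^{4l}\ge\frac1{16}$, (7) and (13) give
$$\Sigma:=\sum_{k\le2l}\beta_kD_k\le CL^2\delta^2l.$$
Some $j\in[l,2l]$ satisfies $D_j\le Cl\Sigma$. By (12), $\sum_{k>2l}\beta_kD_k\le C\Sigma+Cs\kappa_l/l$. As $s\kappa_l/l=\binom{l+s-1}s^{-1}$, the case $\tau=0$ of (13) gives
$$\mathbb E\|v_S(g)\|_2^2\le CL^2\delta^2l+C\Big(\frac s{l+s-1}\Big)^s.$$

Choose $l=1+\lceil s(\delta^{-2/(s+1)}-1)\rceil$. The second term is then at most $C\delta^{2s/(s+1)}$. The inequality $e^t-1\le te^t$ gives $l\le4L\delta^{-2/(s+1)}$, which bounds the first term. $\square$

Outside the support, PBP can select among arbitrarily many columns, so a union bound would introduce a dependence on $n$. We use instead a martingale argument in the spirit of the good-$\lambda$ inequalities [15].

**Lemma 9.** *There is an absolute constant $C_1$ such that, for $\lambda_*=C_1\sqrt{\delta/s}$,*
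$$\mathbb E\max_{T\subset S^c,\,|T|\le s}\ \sum_{j\in T}(|v_j(g)|-\lambda_*)_+^2\le CL^3\delta^2.$$

*Proof.* If $s<K$, then $\sqrt{\delta/s}\ge c\delta^{2/3}$, and the sum vanishes by (3) when $C_1$ is large. Assume from now on that $s\ge K$.

Let $(g_t)$ be a Brownian motion in $\mathbb C^S$ with $g_0=0$ and $g_1=g$. Set $t_1=1-\delta^4$ and
$$M_t:=\mathsf P_{1-t}v_{S^c}(g_t),\qquad\Psi(\lambda):=\mathbb E\sum_{j\notin S}(|M_{t_1,j}|-\lambda)_+^2.$$
The process $M_t$ is a bounded continuous martingale on $[0,t_1]$, and $M_0=0$ because $v$ is odd. It inherits the bound (3). Let $\lambda_0$ be a large constant multiple of $\sqrt{\delta/s}$. By (3), fewer than $s$ entries of $M_t$ can exceed $\lambda_0$ in modulus, and hence
$$\Psi(\lambda_0)\le C\delta^{4/3}.$$

Fix $\lambda\ge\lambda_0$ and let $T_t=\{j:|M_{t,j}|>2\lambda\}$. Then $|T_t|<s$, and Jensen's inequality gives $\lambda^2\,\mathbb E|T_t|\le\Psi(\lambda)$.

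Let $\varphi$ be the convolution of $w\mapsto(|w|-3\lambda)_+^2$ with a smooth radial probability density supported in $\{|w|\le\lambda\}\subset\mathbb C$. By convexity, $\varphi(w)\ge(|w|-3\lambda)_+^2$. Moreover, $\varphi$ vanishes for $|w|\le2\lambda$ and its Hessian is at most $2I$. Itô's formula for $\sum_j\varphi(M_{t,j})$, followed by (8), gives
$$\begin{aligned}\Psi(3\lambda)&\le C\int_0^{t_1}\mathbb E\sum_{j\in T_t}\|\nabla\mathsf P_{1-t}v_j(g_t)\|_F^2\,dt\\&\le CL^2\Big(\delta^2+\frac{\delta^{4/3}\Psi(\lambda)}{s\lambda^2}\Big)\int_0^{t_1}\frac{dt}{1-t}\ \le\ CL^3\big(\delta^2+\delta^{1/3}\Psi(\lambda)\big).\end{aligned}$$
Since $L^9\delta^{1/3}\le C$, three iterations yield
$$\Psi(27\lambda_0)\le CL^3\delta^2+CL^9\delta^{7/3}\le CL^3\delta^2.\tag{14}$$

It remains to pass from time $t_1$ to time $1$. We have $v_{S^c}(g)-M_{t_1}=(\Phi^Hd)_{S^c}$, where
$$d:=\operatorname{sign}(\Phi g)-\mathbb E[\operatorname{sign}(\Phi g)\mid g_{t_1}].$$
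Here $|d_i|\le2$, and $d_i=0$ if $p(\phi_i)=0$. Otherwise, (1) and $\mathbb E|\gamma|^{-1}<\infty$ give
$$\mathbb E|d_i|^2\le\mathbb E\big|\operatorname{sign}\langle g,\phi_i\rangle-\operatorname{sign}\langle g_{t_1},\phi_i\rangle\big|^2\le4\,\mathbb E\frac{|\langle g-g_{t_1},\phi_i\rangle|}{|\langle g_{t_1},\phi_i\rangle|}\le C\delta^2.$$
Every $s$-sparse unit vector $u$ satisfies $|\langle u,\phi\rangle|\le5Kp+e\,|\langle u,\phi\rangle|\,\omega_u$. By Lemma 6,
$$\max_{|T|\le s}\|(\Phi^Hd)_T\|_2\le5K\sum_ip(\phi_i)|d_i|+CL\delta.$$
By Minkowski's inequality and (4), the right side has second moment at most $CL^2\delta^2$. Combining this with (14) proves the lemma for $\lambda_*\ge27\lambda_0$. $\square$

These two lemmas give the main result of the paper.

**Theorem 10.** *Let $\Phi$ satisfy the RIP$(2s,\delta)$, let $|S|=s$, and let $x_0$ be uniform on $\mathbb S_S$. The noiseless PBP estimate satisfies*
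$$\big(\mathbb E\|x_0-\hat x\|_2^2\big)^{1/2}\le C\,\delta^{\frac s{s+1}}\log^{3/2}(1/\delta).$$

*Proof.* Write $x_0=g/\|g\|_2$ and $v=v(g)$. Then $\hat x=(x_0+v)_T$, where $T$ is the selected set of $s$ indices. Match the indices $i\in S\setminus T$ bijectively with the indices $j\in T\setminus S$. For each pair, $|x_{0,i}+v_i|\le|v_j|$, and so $|x_{0,i}|\le|v_i|+|v_j|$. It follows that
$$\|x_0-\hat x\|_2^2\le2\|v_S\|_2^2+3\sum_{j\in T\setminus S}|v_j|^2.$$
If $|v_i|<|v_j|\le2\lambda_*$, then $|x_{0,i}|\le4\lambda_*$. Hence every pair satisfies
$$|v_j|^2\le|v_i|^2+4(|v_j|-\lambda_*)_+^2+4\lambda_*^2\,\mathbf 1\{|x_{0,i}|\le4\lambda_*\}.$$
After summation, the first two terms are bounded by Lemmas 8 and 9. Since $|x_{0,i}|^2$ has the Beta$(1,s-1)$ law, $\mathbb P(|x_{0,i}|\le4\lambda_*)\le16s\lambda_*^2$. The last terms thus contribute at most $64s^2\lambda_*^4\le C\delta^2$ in expectation. $\square$

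For $s\ge\log(1/\delta)$, we have $\delta^{s/(s+1)}\le e\delta$, and the bound becomes $C\delta\log^{3/2}(1/\delta)$. By Markov's inequality, an error of this order holds for most signals on each support.

Consider any family of matrices known to satisfy the RIP with $m$ proportional to $\delta^{-2}$. Up to logarithms, the number of measurements that guarantees an accuracy $\varepsilon$ scales as $\varepsilon^{-4}$ by [1]. Theorems 4 and 10 reduce this to $\varepsilon^{-3}$ for all signals and to $\varepsilon^{-2-2/s}$ in mean square.

## VI. Tightness of the mean square bound

The matching examples perturb the Gaussian law by a spherical harmonic, a classical device in the study of zonoids [16].

**Theorem 11.** *For all $n$, $s$, $\delta$ and $|S|=s$, some matrix $\Phi$ satisfies the RIP$(n,\delta)$ and, for $x_0$ uniform on $\mathbb S_S$ and noiseless measurements,*
$$\big(\mathbb E\operatorname{dist}(\hat x,\mathbb Cx_0)^2\big)^{1/2}\ge c\,\delta^{\frac s{s+1}}\log^{-1/2}(1/\delta).$$

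*Proof.* We construct an integrable random vector $\psi\in\mathbb C^n$ such that $N(y):=\mathbb E|\langle y,\psi\rangle|$ satisfies $|N(y)-\|y\|_2|\le\frac\delta2\|y\|_2$ on $\mathbb C^n$. Its restriction $N_S$ to $\mathbb C^S$ will be smooth away from $0$, with
$$\mathbb E\operatorname{dist}(\nabla N_S(x_0),\mathbb Cx_0)^2\ge c\,\delta^{2s/(s+1)}/L.\tag{15}$$

This suffices. Let the columns of $\Phi^H$ be the first $m$ terms of an i.i.d. sequence of copies of $\psi$, divided by $m$. Almost surely, $\|\Phi\cdot\|_1\to N$ uniformly on the unit sphere as $m\to\infty$, so the RIP eventually holds. The vector $(\Phi^H\operatorname{sign}(\Phi x_0))_S$ is a subgradient of $\|\Phi\cdot\|_1$ on $\mathbb C^S$. Subgradients of pointwise convergent finite convex functions converge wherever the limit is differentiable [18, Thm. 24.5]. Fatou's lemma and Lemma 1 then give the theorem for large $m$.

Below, $\phi$ is a standard complex Gaussian vector in $\mathbb C^n$.

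*Case $\delta^{-1/(s+1)}<3$.* Let $\Omega$ be diagonal, with entries $\pm1$ on $S$, zero elsewhere, and $|\operatorname{tr}\Omega|\le1$. Take $\psi=\frac2{\sqrt\pi}(I+\frac\delta2\Omega)^{1/2}\phi$. Then $N(y)^2=\|y\|_2^2+\frac\delta2\langle\Omega y,y\rangle$, and
$$\operatorname{dist}(\nabla N_S(x_0),\mathbb Cx_0)^2\ge c\delta^2\big(1-\langle\Omega x_0,x_0\rangle^2\big).$$
We have $\mathbb E\langle\Omega x_0,x_0\rangle^2=\frac{s+(\operatorname{tr}\Omega)^2}{s(s+1)}\le\frac12$ and $3\delta>\delta^{s/(s+1)}$, so (15) holds.

*Case $\delta^{-1/(s+1)}\ge3$.* Let $k\ge1$ be the largest integer with $(2k+1)^{s+1}\le1/\delta$. Let $\mathcal H$ be the space of real-valued spherical harmonics of bidegree $(k,k)$ on $\mathbb S_S$.

There is $Y\in\mathcal H$ with $\|Y\|_\infty=1$ and $\mathbb EY(x_0)^2\ge c/L$. Indeed, by unitary invariance, an orthonormal basis $Y_1,\dots,Y_d$ of $\mathcal H$ satisfies $\sum_jY_j^2\equiv d$. For any signs, the function $d^{-1/2}\sum_j\pm Y_j$ has unit $L^2$-norm. By Bernstein's inequality on great circles, its sup norm is at most twice its maximum modulus on a net of $(Ck)^{2s}$ points. By Hoeffding's inequality, some choice of signs makes this maximum at most $C\sqrt{s\log(2k+1)}\le C\sqrt L$. We then rescale.

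The zonal function of $\mathcal H$ is proportional to the Jacobi polynomial $P_k^{(s-2,0)}(2|\langle x,a\rangle|^2-1)$ [17]. For $x\in\mathbb S_S$ and $a$ uniform on $\mathbb S_S$, the Funk–Hecke and Rodrigues formulas give
$$\mathbb E\big[F(|\langle x,a\rangle|^2)Y(a)\big]=\Lambda_k(F)\,Y(x),\qquad\Lambda_k(F):=\frac{(s-1)!}{(k+s-2)!}\int_0^1F^{(k)}(t)\,t^k(1-t)^{k+s-2}dt.$$
This holds for smooth $F$ and for $F(t)=\sqrt t$, since the boundary terms vanish in both cases. Evaluating the beta integrals,
$$\ell:=\frac{|\Lambda_k(\sqrt\cdot)|}{\Lambda_0(\sqrt\cdot)}=\frac1{2k-1}\prod_{j=0}^{s-1}\frac{2j+1}{2k+2j+1}\ge(2k+1)^{-s-1}\ge\delta.$$

Write $\phi_S=\rho a$ with $\rho=\|\phi_S\|_2$, and take
$$\psi=\tfrac2{\sqrt\pi}\Big(1+\frac\delta{2\ell}Y(a)\Big)\phi.$$
The factor in parentheses is positive. Decompose $y=\alpha x+y'$, with $\alpha\ge0$, $x\in\mathbb S_S$ and $y'\in\mathbb C^{S^c}$. Then
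$$N(y)-\|y\|_2=\frac\delta{\ell\sqrt\pi}\,\mathbb E_\rho[\Lambda_k(F_\rho)]\,Y(x),\qquad F_\rho(t):=\mathbb E_\gamma\big|\alpha\rho\sqrt t+\|y'\|_2\gamma\big|.$$
By (5), $F_\rho^{(k)}$ has constant sign, and its modulus is largest when $y'=0$. Since $\Lambda_0(\sqrt\cdot)\,\mathbb E\rho=\sqrt\pi/2$, we obtain $|N(y)-\|y\|_2|\le\delta\alpha/2$. We also obtain $N=1\pm\frac\delta2Y$ on $\mathbb S_S$, with a fixed sign.

The function $Y$ is invariant under multiplication by a phase, so its spherical gradient at $x_0$ is orthogonal to $\mathbb Cx_0$. It is also a spherical harmonic of degree $2k$ in $\mathbb R^{2s}$. Therefore
$$\mathbb E\operatorname{dist}(\nabla N_S(x_0),\mathbb Cx_0)^2=\tfrac{\delta^2}4\,2k(2k+2s-2)\,\mathbb EY(x_0)^2\ge c\,\delta^2k^2/L.$$
By maximality, $5k\ge2k+3>\delta^{-1/(s+1)}$, which proves (15). $\square$

## VII. Conclusion

We have determined the powers of $\delta$ that the complex $(\ell_1,\ell_2)$-RIP guarantees for PBP. The exponent is $2/3$ for the worst signal and $s/(s+1)$ in mean square, with constants independent of $m$, $n$ and $s$. The linear rate suggested in [1] is thus false as a uniform consequence of the RIP. Up to a logarithm, it holds on average for every RIP matrix once $s\ge\log(1/\delta)$.

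We have not optimized the constants, and Theorem 11 does not control the number of rows. The exact logarithmic factor in the mean square error, which lies between $\log^{-1/2}(1/\delta)$ and $\log^{3/2}(1/\delta)$, remains open.
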